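# FULLY DYNAMIC SUBMODULAR MAXIMIZATION OVER A MATROID WITH Õ(log k) QUERIES PER UPDATE, INDEPENDENT OF THE STREAM LENGTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known algorithms for fully dynamic monotone submodular maximization over a rank-$k$ matroid pay, per update, either a polynomial in $k$ or a function that grows with the number $n$ of updates. We show that neither is necessary. For every oblivious update sequence and fixed $\epsilon>0$, our algorithm maintains an independent set $X_t$ with $\mathbb E[f(X_t)]\ge(1/4-\epsilon)\mathrm{OPT}_t$. Its expected amortized cost is
$$O(\log k)\text{ value queries and }O(\log k\log\log k)\text{ independence queries},$$
whatever the length of the sequence. The algorithm uses an unbounded hierarchy of rebuilding levels, but an average update is charged at only $O(\log k)$ of them. The same structure maintains a $(1-\epsilon)$-approximate basis with $O(\log k)$ queries per update. We prove that this last bound is optimal among algorithms that keep a witness for every rejected element.

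## 1 INTRODUCTION

Monotone submodular functions model objectives with diminishing returns, such as coverage and diversity, and matroids model constraints such as quotas and acyclicity. In the fully dynamic problem, elements are inserted and deleted, and a good independent set is required after each update. Cost is measured in calls to the value and independence oracles.

Two kinds of bounds are known at ratio $1/4-\epsilon$. Banihashem et al. (2024) keep one level per selected element. Their cost is independent of $n$ but linear in $k$. Anonymous (2027) keeps one level per time scale and pays $O(\log^4k\log^2n)$, because every update advances the clock of every level. That analysis rests on a certificate: a weighted history of accepted elements, some already deleted, that explains all rejections. The expected size of the certificate does not depend on $n$. Must the cost of maintaining it grow with $n$?

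It need not. We maintain a certificate of this kind with $O(\log k)$ queries per update, and we show that $\Omega(\log k)$ are needed. Extracting an independent set costs a further factor $\log\log k$ in independence queries. To our knowledge, no constant-factor algorithm with cost $o(k)$ independent of $n$ was known, even under a cardinality constraint.

Like Anonymous (2027), we query only live elements. Our query bound holds in expectation, whereas theirs holds for every random outcome, and our polynomial dependence on $1/\epsilon$ is worse. Table 1 compares the results.

Table 1: Expected amortized queries per update, for fixed $\epsilon$.

| Result | Constraint | Ratio | Queries per update |
|---|---|---|---|
| Lattanzi et al. (2020) | cardinality | $1/2-\epsilon$ | $O(\log^4k\log^2n)$ |
| Banihashem et al. (2024) | cardinality | $1/2-\epsilon$ | $O(k\log^2k)$ |
| **This paper** | **cardinality** | $1/2-\epsilon$ | $O(\log^2k)$ |
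| Dütting et al. (2023) | matroid | $1/4-\epsilon$ | $O(k^2\log^4k\log^2n)$ |
| Banihashem et al. (2024) | matroid | $1/4-\epsilon$ | $O(k\log^4k)$ |
| Gao et al. (2026) | matroid | $0.3178-\epsilon$ | $O(k^3\log^7k)$ |
| Banihashem et al. (2026) | matroid | $1/4-\epsilon$ | $\mathrm{polylog}\,n$ |
| Anonymous (2027) | matroid | $1/4-\epsilon$ | $O(\log^4k\log^2n)$ |
| **This paper** | **matroid** | $1/4-\epsilon$ | $O(\log k\log\log k)$ |

**Related work.** Frozen marginal weights and the factor-two acceptance threshold are due to Chakrabarti & Kale (2015). We take from Anonymous (2027) the weighted-span certificate that retains deleted elements, and the truncation of each level at a small residual. Lazy rebuilding after many deletions appears in Lattanzi et al. (2020). Binary search for the level that rejects an element appears in Banihashem et al. (2024).

Zhang et al. (2022) obtain robustness by sampling inversely to marginal gain, re-evaluating a whole buffer for each draw. Our sampler achieves that effect with linearly many queries. Our weight bins adapt an idea of Crouch & Stubbs (2014) for matchings.

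Chen & Peng (2022) prove polynomial lower bounds above ratio $1/2$. Our hard sequence, like theirs, follows a depth-first traversal of a tree.

**Technique overview.** Each level accepts a random sample and hands a small pool of unresolved elements to the level below. A level counts only updates to the pool it receives. This alone does not remove $n$, since one update can change every pool. We deal separately with three ways in which that can happen.

1. *Deletions of old elements.* Each rebuild may refill a pool with exactly the elements that will be deleted next. We occasionally freeze a level for so long that its pool cannot supply all these deletions.
2. *Insertions of long-lived elements.* A level keeps sampling between rebuilds. If it lets many insertions through, it gains weight, and its child samples at a higher rate. Weights span a range of only $\mathrm{poly}(k)$, which limits how long this can continue.
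3. *Short-lived elements.* A level ignores new elements until a batch of them is alive simultaneously. An element that lives and dies within one rebuilding period then typically joins batches at only $O(\log k)$ levels.

Budgets passed from parent to child pay for the first two mechanisms. Information flows only downward, so the rebuilding schedule of a level does not bias its sample.

**Paper structure.** Section 2 fixes the model, and Section 3 gives the algorithm. Section 4 proves the approximation guarantee, the query bound and the lower bound. Section 5 lists what remains open.

## 2 PRELIMINARIES

**Matroid.** The matroid has rank at most a known $k\ge1$. A *record* is an element together with a weight $w\ge1$. Values, ranks and spans of sets of records refer to the underlying elements. For a set $U$ of records, let $U_{\ge b}$ be those of weight at least $b$, and put
$$\omega(U)=\int_0^\infty\operatorname{rank}(U_{\ge b})\,db.$$
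This is the largest weight of an independent subset of $U$.

A set $U$ *dominates* a record $x$ if $x\in\operatorname{span}(U_{\ge w(x)})$. Domination is transitive, and a greedy basis of $U$ dominates all of $U$. If $U$ dominates all of $U'$, then $\omega(U')\le\omega(U)$.

**Dynamic submodular maximization.** The function $f$ is normalized, monotone and submodular, and $f(e\mid A)=f(A+e)-f(A)$. A sequence of $n\ge1$ updates is fixed in advance, and the algorithm does not know $n$. The live set $V_t$ is initially empty. The best value of an independent subset of $V_t$ is $\mathrm{OPT}_t$.

Queries may contain only live elements, and value queries may be dependent sets. A reinserted element is treated as a new parallel copy. A record is *live* while its element is live, and *dead* afterwards.

We assume $\epsilon\le1/100$ and that $1/\epsilon$ is an integer. We prove ratios with loss $O(\epsilon)$, so rescaling $\epsilon$ gives the stated results.

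## 3 ALGORITHM

**Bounding the weights.** Let $\kappa=k/\epsilon$. For each integer $z$, an *instance* receives the non-loop elements with $\kappa^z\le f(\{e\})<\kappa^{z+2}$. Each element belongs to at most two instances.

We report the output of the instance for which the largest live non-loop singleton value lies in $[\kappa^{z+1},\kappa^{z+2})$, or the empty set if $\mathrm{OPT}_t=0$. This choice depends only on the input.

Fix an instance and divide $f$ by $\kappa^z$. Whenever this instance is reported, $k\le\epsilon\,\mathrm{OPT}_t$, and every live non-loop element outside it has value below 1. Let $K$ be the least power of two that is at least $\kappa^3$, and set
$$\rho=2^\epsilon,\qquad m=\epsilon^{-5},\qquad s_i=m^i,\qquad h=\lceil\log_mK\rceil,\qquad D=3h+3.$$

**Chains and oracle tests.** All weights will be powers of $\rho$. For a power $b$ of $\rho$, *bin* $b$ of a set of records consists of those with weight in $[b,2b)$. A *chain* is a sequence of records such that every bin is independent and every record $x$ has marginal at least $w(x)/\rho$ over its predecessors.

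For a chain $A$, we define $\mathrm{GAIN}(e,A)$ as follows. If $f(e\mid A)<1$, return 0. Otherwise round $f(e\mid A)$ up to a power $g$ of $\rho$. Return $g$ if each bin $b\in(g/2,g]$ stays independent when $e$ is added, and return 0 if not. This takes $O(1/\epsilon)$ queries.

A set $U$ of records *covers* $e$ if
$$f(e\mid U)<1\qquad\text{or}\qquad e\in\operatorname{span}\big(U_{\ge f(e\mid U)/2}\big).$$

**Lemma 1 (Gains and covering).**

(a) *A subsequence of a chain is a chain. Appending $(e,g)$ to a chain $A$ gives a chain whenever $g=\mathrm{GAIN}(e,A)>0$. Every chain weighs at most $K$.*

(b) *If $U$ covers $e$, so does every superset of $U$. A set containing a record of $e$ covers $e$. A chain $A$ with $\mathrm{GAIN}(e,A)=0$ covers $e$. The empty set covers no element of the instance.*

(c) *Every chain $A$ satisfies $w(A)\le2\omega(A)$, and $f(I)\ge w(I)/\rho$ for all $I\subseteq A$.*

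*Proof.* For (c), write $\omega(A)=\sum_b(b-b/\rho)\operatorname{rank}(A_{\ge b})$, where $b$ ranges over the powers of $\rho$. Each rank is at least the size of bin $b$. A record of weight $w$ lies in the bins $b\in(w/2,w]$, whose coefficients sum to $w/2$. The bound on $f(I)$ follows from submodularity.

By (c), a chain weighs at most $2k\rho\kappa^2\le K$. The rest of (a) follows from the definitions and submodularity.

For (b), enlarging $U$ lowers the marginal and enlarges the relevant span. If a bin $b>g/2$ rejects $e$, then $e$ is spanned by records of weight at least $b>f(e\mid A)/2$. The remaining claims are immediate. ∎

**A linear-query sampler.** Algorithm 1 extends a chain until at most $q$ candidates remain. Its stake $\theta$ doubles when the drawn gain exceeds it and halves otherwise. The *mass* $\mu$ sums the conditional expected weights of the draws.

```
Algorithm 1  SAMPLE(P, A, q)
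  remove from P every e with GAIN(e, A) = 0;  θ ← 1;  μ ← 0
  while |P| > q do
    draw e uniformly from P;  g ← GAIN(e, A)
    if g > 0 then append (e, g) to A with probability min{1, θ/g}
    μ ← μ + min{θ, g}
    if g > θ then θ ← 2θ
    else remove e from P;  θ ← θ/2
  return (P, A, μ)
```

**Lemma 2 (Sampling).** *SAMPLE computes $O(|P|+\log K)$ gains, and its final chain covers every removed element. Let $Z$ be the set of appended records. Then:*

(a) *$\mathbb E[w(Z)]=\mathbb E[\mu]$, and $\mu\ge1$ if any draw is made.*

(b) *$\mathbb E[w(Z)\mathbf 1\{\mu<\beta\}]\le\beta$ for every $\beta>0$.*

(c) *If $q>0$, the records of $Z$ whose elements lie in a fixed set $\Delta$ have expected weight at most $5|\Delta|\,\mathbb E[\mu]/q$.*

*Proof.* Call a draw a *win* if $g>\theta$ and a *loss* otherwise. There are at most $|P|$ losses. Since $\theta\le2K$ throughout, the wins exceed the losses by at most $\log_2(2K)$. A removed element either has gain 0 or is recorded with certainty, so it is covered.

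Given the drawn element, the expected weight appended is $\min\{\theta,g\}$. For the first draw this equals 1, which proves (a). For (b), apply the same identity only to the draws after which the running mass is still below $\beta$.

Telescoping the changes of $\theta$ gives $\sum_{\rm losses}\theta\le2\sum_{\rm wins}\theta+2$. Hence all stakes sum to at most $3\mu+2\le5\mu$ if there is a draw. Each draw contributes expected weight at most $\theta|\Delta|/q$ on $\Delta$, which proves (c). ∎

**Nodes and saved data.** Every level $i\ge0$ holds one current *node* $v_i$, whose parent is $v_{i+1}$. Levels $i\ge D$ are *high* and the others are *low*. A node $v$ stores the following.

- A *pool* $Q(v)$ of live elements, contained in its parent's pool.
- A *buffer* inside $Q(v)$, initially empty. The other members of $Q(v)$ are *registered by* $v$.
- A chain $A(v)$. It consists of the live records among those inherited at creation and those that $v$ makes itself. We say that $v$ *owns* the records it makes.
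- A mass $\mu(v)$ and a fixed *budget* $\beta(v)\in\{1,2,4,\dots,K\}$. The node is *light* while $\mu(v)<\beta(v)$, and *heavy* afterwards.

Let $U_i$ be the set of live records owned by current nodes on levels $i$ and above. Thus $A(v_i)\subseteq U_i$. Initially every level holds a node created with an empty pool and budget 1.

```
Algorithm 2  CREATE(i)                 ▷ makes a new v = v_i;  p = v_{i+1}
  β(v) ← min{2β(p), K} if p is heavy, and max{β(p)/2, 1} otherwise
  q ← s_i if i > 0, and 0 if i = 0
  (P, A(v), μ(v)) ← SAMPLE(elements registered by p, copy of A(p), q)
  Q(v) ← P ∪ (buffer of p)
  if i is high then
    remove from Q(v) every element covered by U_i
    mark v asleep
    if v is light then mark it frozen with probability ε²
```

**Batches.** Put $a_i=s_{i-h}$ on high levels and $a_i=1$ on low levels. When the buffer of $v_{i+1}$ reaches $a_i$ elements, they leave it together and become registered. They form a *batch* of level $i$. A high node that is not frozen is offered each batch of its level.

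```
Algorithm 3  OFFER(i, Γ)               ▷ v = v_i;  p = v_{i+1}
  if v is asleep then
    if Q(v) has at least s_i elements registered by p then
      draw one of them, e, uniformly;  g ← GAIN(e, A(v))
      append (e, g) to A(v) with probability 1/g
      μ(v) ← μ(v) + 1;  mark v awake
  else
    λ ← ε β(v) / s_i;  draw e uniformly from Γ
    if e ∈ Q(v) then
      g ← GAIN(e, A(v));  append (e, g) to A(v) with probability λ a_i / g
    μ(v) ← μ(v) + λ |Γ ∩ Q(v)|
```

Here $\lambda a_i\le\epsilon K/m^h\le1$, and Lemma 5 shows that $g\ge1$. A record made by OFFER is not added to the chains of existing descendants.

**Phases, slots and expiry.** Let $p=v_{i+1}$ with $i\ge1$. The life of $p$ is divided into *phases* of level $i$. A phase ends as soon as one of the following holds.

- (P1) The level-$i$ batches of the phase contain $s_{i+1}$ elements in total.
- (P2) The records that $p$ made by OFFER during the phase weigh more than $\epsilon\beta(p)$.

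A *tick* of level $i$ is the deletion of an element registered by $p$. Each phase is divided into *slots* of $\epsilon s_i$ ticks, the last of which may be incomplete.

A level-$i$ node *expires* when its phase ends or when it has lived for one slot, whichever comes first. For a frozen node, one slot is replaced by $3/\epsilon$ slots. On level 0, every change of $Q(v_1)$ ends a slot and makes the node expire. Thus every node is created at the start of a slot.

```
Algorithm 4  UPDATE(e)
  Step 1.
    if e is deleted then remove it from all pools, buffers and chains
    else
      find the highest high level j such that U_j covers e
      add e to the pool and buffer of every node above level j
        (of every node, if there is no such j)
  Step 2.  for each level i, from the top down, do
    if the buffer of v_{i+1} has a_i elements then
      register them as a batch Γ
      if i is high and v_i is not frozen then OFFER(i, Γ)
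    if v_i expires then CREATE(i), CREATE(i−1), …, CREATE(0);  stop
```

Let $L$ be the least level with $\epsilon s_L>n$. Nodes on levels $L$ and above never expire, own no records and make no queries. Their pools contain all live elements of the instance. They can be kept implicit, so $L$ appears only in the analysis.

**Extracting a solution.** The chain $A(v_0)$ need not be independent. We maintain a nearly optimal independent subset by a greedy scan over blocks.

**Lemma 3 (Merging).** *Let $J$ and $Z$ be disjoint subsets of a chain, with $J$ independent, and let $0<\zeta\le1/2$. Using $O(|Z|\log(1/\zeta))$ independence queries, one can find an independent set $I\subseteq J\cup Z$ and a set $\Lambda\subseteq J$ such that $w(\Lambda)\le\zeta w(J)$ and $I\cup\Lambda$ dominates $J\cup Z$.*

*Proof.* Assume $z=|Z|\ge1$, and sort $J\cup Z$ by decreasing weight. Each record of $Z$ forms its own block. Cut the intervening stretches of $J$ greedily into blocks of weight at most $\zeta w(J)/z$, leaving any heavier record in a block by itself. This gives $O(z/\zeta)$ blocks. Scan them in order, and add a block to $I$ if $I$ stays independent.

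Each rejected block contains an element of a circuit that lies within that block and earlier accepted blocks. Removing one such element from every rejected block therefore preserves the rank of $J\cup Z$. That rank is at least $|J|$, so at most $z$ blocks are rejected.

A rejected singleton is dominated by $I$. Let $\Lambda$ be the union of the other rejected blocks, so that $w(\Lambda)\le\zeta w(J)$.

Each rejected block is located by a doubling search from the previous one. By concavity of the logarithm, the at most $z+1$ searches cost $O(z\log(1/\zeta))$ queries. ∎

When a low node $v$ with parent $p$ is created, it computes a set $I(v)$ by Lemma 3. It uses $\zeta=\epsilon/D$ and takes $Z$ to be its own records. On level $D-1$, the set $J$ is a greedy basis of $A(p)$. On lower levels, $J$ is the live part of $I(p)$. The output $X_t$ is the live part of $I(v_0)$.

**Theorem 4 (Fully dynamic matroid maximization).** *For every oblivious sequence of $n$ updates, the algorithm maintains a live independent set $X_t$ with $\mathbb E[f(X_t)]\ge(1/4-\epsilon)\mathrm{OPT}_t$ at each fixed time $t$. In expectation it makes $\mathrm{poly}(1/\epsilon)\,n\log(2k)$ value queries and $\mathrm{poly}(1/\epsilon)\,n\log(2k)\log\log(4k)$ independence queries. All queries contain only live elements.*

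## 4 ANALYSIS

We analyze one instance, and $n$ now counts its updates. After an update, let $A=A(v_0)$. Let $U$ be the set of all records, live or dead, owned by current nodes. The set $U$ is our certificate.

**Lemma 5 (Structure).**

(a) *The coins of the levels above $i$ determine the whole evolution of those levels. They also determine the batches, ticks, phases and slots of level $i$.*

(b) *A level-$i$ pool has size at most $2s_i$ at creation, and at most $2s_{i+1}$ at all times.*

(c) *Every gain computed by OFFER is positive. Hence each mass increment equals the conditional expected weight appended in that draw.*

(d) *$U$ covers every live element of the instance, and $f(U)\le w(U)$.*

*Proof.* (a) The sets $U_j$ grow as $j$ decreases. By Lemma 1(b), an inserted element enters a high pool $Q(v_j)$ exactly when $U_j$ does not cover it. It enters the low pools exactly when it enters $Q(v_D)$. No other rule for a level refers to a lower one.

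(b) The initial size is at most $s_i+a_i\le 2s_i$. A later member is either in the parent's buffer or was registered by the parent during the current phase. These account for at most $a_i+s_{i+1}$ further elements.

(c) Every member of $Q(v)$ was found to be uncovered by $U_i\supseteq A(v)$, either at its insertion or after SAMPLE created $v$. An asleep node has made no record since then. For an awake node, the members of the new batch arrived after the previous batch, so the same holds for them. In both cases $A(v)$ has only shrunk since the test, and Lemma 1(b) applies.

(d) After each update $Q(v_0)$ is empty. For a live element $e$, take the highest level $i$ with $e\notin Q(v_i)$. Either $e$ was dropped when $v_i$ was created, or $U_i$ covered it at its insertion. In both cases it was covered by records of $v_i$ and its ancestors, all of which are still current.

Finally, the weight of each record in $U$ is at least its marginal over some set of earlier records in $U$. Submodularity gives $f(U)\le w(U)$. ∎

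### 4.1 ANALYSIS OF THE APPROXIMATION GUARANTEE

Fix a time $t$. Call $v_i$ *recent* if it was created at the start of the current slot of level $i$. A node that is not recent is frozen, and is therefore light throughout its life. Put $\mu_i=\mu(v_i)$ if $v_i$ is recent, and $\mu_i=0$ otherwise.

**Lemma 6 (Weight outside the chain).** *At every fixed time,*
$$\mathbb E[w(U\setminus A)]\le38\epsilon\,\mathbb E[w(U)],\qquad \mathbb E\Big[\sum_i\mu_i\Big]\le\mathbb E[w(U)]\le2\,\mathbb E[w(A)]\le2K.$$

*Proof.* Put $\gamma_i=0$ for $i\ge L$, and $\gamma_i=\gamma_{i+1}/2+2\mu_{i+1}$ for $i<L$. Then $\sum_i\gamma_i\le4\sum_i\mu_i$.

We first show, by downward induction, that every child $v$ created so far by the current node $p=v_{i+1}$ satisfies
$$\beta(v)-1\le\gamma_i.\tag{1}$$
If $p$ was heavy when $v$ was created, then $p$ is recent and $\beta(v)\le2\beta(p)\le2\mu_{i+1}$. Otherwise $\beta(v)-1\le(\beta(p)-1)/2\le\gamma_{i+1}/2$. In particular, either $\beta(v)=1$ or $\beta(v)\le2\gamma_i$.

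Now condition on the coins of all levels above $i$. This fixes $\gamma_i$ and the slots of level $i$. Whether a node is created at the start of a given slot is decided before that node flips any coin. A node created at the start of the current slot is current at time $t$, whatever its own coins show.

By Lemmas 2(a) and 5(c), the expected weight owned by a recent level-$i$ node is therefore $\mathbb E[\mu_i]$. This proves $\mathbb E\sum_i\mu_i\le\mathbb E[w(U)]$.

A record of $v_i$ that lies outside $A$ is of one of three kinds.

*The node is not recent.* It was then created at the start of one of fewer than $3/\epsilon$ earlier slots, was light, and was frozen by a coin of probability $\epsilon^2$. A light node of budget 1 has made no draw. By Lemma 2(b) and (1), the expected weight of this kind is at most
$$(3/\epsilon)\cdot\epsilon^2\cdot2\gamma_i=6\epsilon\gamma_i.$$

*The node is recent and the record is dead.* This cannot happen on level 0. For $i\ge1$, a node records only elements registered by its parent. So the element lies in the set $\Delta$ deleted by the ticks of the current slot. This set is fixed by the conditioning, and $|\Delta|<\epsilon s_i$.

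By Lemma 2(c), SAMPLE contributes at most $5\epsilon$ times its expected mass. The waking draw contributes at most $\epsilon$ times its expected mass. Each element of $\Delta$ lies in at most one batch, where it contributes at most $\lambda$, and only if the node is awake. An awake node has $\mu_i\ge1$, so (1) gives $\beta(v_i)\le\gamma_i+\mu_i$. The expected weight of this kind is thus at most
$$(5\epsilon+\epsilon^2)\,\mathbb E[\mu_i]+\epsilon^2\gamma_i.$$

*The record is live but was made after $v_{i-1}$ was created.* Such records were made during the current phase of level $i-1$. By (P2), they weigh at most $\epsilon\beta(v_i)$ in total. There are none if $\beta(v_i)=1$, since weights are at least 1. So they weigh at most $2\epsilon\gamma_i$.

Summing over the three kinds and over all levels,
$$\mathbb E[w(U\setminus A)]\le(5\epsilon+\epsilon^2)\,\mathbb E\sum_i\mu_i+(8\epsilon+\epsilon^2)\,\mathbb E\sum_i\gamma_i\le38\epsilon\,\mathbb E[w(U)].$$
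Since $38\epsilon\le1/2$, we get $\mathbb E[w(U)]\le2\,\mathbb E[w(A)]\le2K$. ∎

**Lemma 7 (Certificate).** *If the instance is reported at time $t$, then*
$$\mathrm{OPT}_t\le4w(X_t)+7w(U\setminus A)+4\epsilon w(U)+k.$$

*Proof.* Let $O$ be an optimal solution. Its elements in the instance are covered by Lemma 5(d). The others have singleton value below 1, so they are covered too.

The elements $o\in O$ with $f(o\mid U)<1$ have marginals summing to at most $k$. Among the rest, those with $f(o\mid U)/2\ge b$ are independent and lie in $\operatorname{span}(U_{\ge b})$. Integrating over $b$ bounds the sum of their marginals by $2\omega(U)$. With Lemmas 5(d) and 1(c),
$$\mathrm{OPT}_t\le w(U)+2\omega(U)+k\le4\omega(A)+3w(U\setminus A)+k.$$

Every record of $A$ was either inherited by $v_{D-1}$ or made by a current low node. Apply Lemma 3 along these $D$ nodes and use transitivity. It follows that $A$ is dominated by the union of $X_t$, the dead records of $U$, and $D$ sets $\Lambda$ of weight at most $\epsilon w(U)/D$ each. Hence
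$$\omega(A)\le w(X_t)+w(U\setminus A)+\epsilon w(U),$$
and the claim follows. ∎

Lemmas 6 and 1(c) give $\mathbb E[w(U)]\le4\,\mathbb E[\omega(A)]\le4\rho\,\mathrm{OPT}_t$. Also $k\le\epsilon\,\mathrm{OPT}_t$ and $X_t\subseteq A$. Taking expectations in Lemma 7 yields
$$\mathbb E[f(X_t)]\ge\mathbb E[w(X_t)]/\rho\ge(1/4-O(\epsilon))\,\mathrm{OPT}_t.$$

### 4.2 QUERY COMPLEXITY ANALYSIS

Let $N_i$ be the number of level-$i$ nodes created over the whole sequence. Our main task is to bound
$$S=\mathbb E\sum_{i<L}s_iN_i.$$
For $1\le i<L$, let $\Phi_i$ count the phases of level $i$, let $T_i$ count its ticks, and let $G_i$ count the elements of its batches. Put
$$F=\mathbb E\sum_{1\le i<L}s_i\Phi_i,\qquad Y=\mathbb E\sum_{1\le i<L}(T_i+G_i).$$
All these quantities are finite. We will show that $Y\le Y/2+O(\epsilon^{-4}n\log K)$.

**Lemma 8 (Nodes and phases).** *$S\le2n+F+Y/\epsilon$ and $F\le5\epsilon^4Y+2n/\epsilon$.*

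*Proof.* The first bound follows from $N_0\le n+1$ and $N_i\le\Phi_i+T_i/(\epsilon s_i)$.

Each node on level $i+1$ begins with one phase. At most $G_i/s_{i+1}$ phases end by (P1). For a given parent $p$, at most one phase contains its waking draw. Every other phase ending by (P2) contains weight more than $\epsilon\beta(p)$ from later draws. Each element offered to $p$ contributes expected weight at most $\epsilon\beta(p)/s_{i+1}$ to those draws. Hence
$$\mathbb E[\Phi_i]\le\mathbb E\big[2N_{i+1}+(G_i+G_{i+1})/s_{i+1}\big].$$
For $i=L-1$ there is a single phase, and $s_{L-1}\le n/\epsilon$. Multiplying by $s_i$ and summing gives $F\le(2/m)(S+Y)+n/\epsilon$. Now substitute the first bound and $m=\epsilon^{-5}$. ∎

The *life* of a node consists of the updates whose Step 1 runs while it is current. An element is *internal* to $v$ if its insertion adds it to $Q(v)$ and its deletion also falls in the life of $v$. An update *crosses* $v$ if its Step 1 changes $Q(v)$ and its element is not internal to $v$.

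An update that changes a pool also changes the parent's pool. An element internal to a node is also internal to its parent. Therefore the levels crossed by an update form an interval.

Let $C$ be the expected number of crossings on levels $D,\dots,L$. Let $H$ be the expected number of pairs $(e,i)$ with $D\le i<L$ such that $e$ is internal to a level-$(i+1)$ node and gets registered by it.

Each update contributes at most one to $T_i+G_i$ on any given level. On a high level, that contribution is either a crossing of the parent or belongs to a pair counted by $H$. Thus
$$Y\le Dn+C+2H.\tag{2}$$

**Lemma 9 (Internal elements).** $H\le(h+4)n+2Y/m^2$.

*Proof.* Let $j(e)$ be the lowest level on which $e$ is internal to a node. A counted pair has $i\ge j(e)-1$. So each element has at most $h+4$ counted pairs with $i<j(e)+h+3$.

If $i\ge j(e)+h+3$, then $e$ is internal to a node on level $i-h-3$. When $e$ is registered in a level-$i$ batch, that node is current and has $e$ in its pool. By Lemma 5(b), this pool has at most $2s_{i-h-2}=2a_i/m^2$ elements. Such pairs therefore make up at most a $2/m^2$ fraction of each batch. ∎

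Call a crossing of $v$ *light* if the current child of $v$ was created while $v$ was light. Let $C'$ be the expected number of light crossings on levels $D,\dots,L$.

**Lemma 10 (Reduction to light crossings).** $C\le2C'+(\log_2K+2)n$.

*Proof.* Fix an update, and follow the budgets down the interval of these levels that it crosses. At a light crossing, the child's budget is at least half the node's budget. At any other crossing the budget doubles, unless it already equals $K$. Budgets lie in $[1,K]$, so the doublings exceed the light crossings by at most $\log_2K$.

In the exceptional case, the node is heavy with budget $K$, so $\mu_i\ge K$. Lemma 6, applied just before the update, shows that the expected number of such levels is at most 2. ∎

**Lemma 11 (Light crossings).** $C'\le n+3\epsilon Y+2\epsilon^{-3}(F+n+H)$.

*Proof.* Level $L$ contributes at most $n$. Consider a high node $v$ on a level $i<L$, with parent $p$. Masses never decrease, so $v$ has light crossings only if it was light at creation.

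A crossing deletion removes an initial member of $Q(v)$, so there are at most $2s_i$ of them. The element of a crossing insertion stays in $Q(v)$ for the rest of the life of $v$.

*Suppose that $v$ is not frozen.* Let $c$ be its last child created while it was light. An element inserted by a crossing during the life of $c$ is either registered by $v$ in that phase or left in the buffer of $v$. There are at most $s_i+a_{i-1}$ of these.

The elements of earlier crossing insertions are all in $Q(v)$ when $c$ is created. At that moment they fall into four groups.

- At most $a_i$ are in the buffer of $p$.
- Fewer than $s_i$ were registered by $p$ in batches that left $v$ asleep.
- At most $a_i$ belong to the batch that woke $v$.
- Each remaining one has added $\epsilon\beta(v)/s_i$ to $\mu(v)<\beta(v)$, so there are fewer than $s_i/\epsilon$ of them.

In total, $v$ has at most $(7+1/\epsilon)s_i\le2s_i/\epsilon$ light crossings.

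*Suppose that $v$ is frozen.* It then has at most $2s_i+a_i\le2s_i/\epsilon$ crossings, plus one for each element in a level-$i$ batch during its life. To count the latter, condition on the levels above $i$, which fixes all batches and slots. The node that is current at a given batch began in one of the last $3/\epsilon$ slots. It is therefore frozen with probability at most $(3/\epsilon)\epsilon^2=3\epsilon$. These extra terms have total expectation at most $3\epsilon Y$.

Let $S_{\rm light}$ be the expected sum of $s_i$ over the high nodes below level $L$ that were light at creation. Define $S_{\rm frozen}$ in the same way for frozen nodes. We have shown that
$$C'\le n+3\epsilon Y+(2/\epsilon)S_{\rm light}.$$
The freezing coin of a node is flipped after its lightness is known, so $S_{\rm frozen}=\epsilon^2S_{\rm light}$. It remains to prove that $S_{\rm frozen}\le F+n+H$.

Each phase contains at most one frozen node that does not complete its $3/\epsilon$ slots. These nodes contribute at most $F$.

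Every other frozen node $v$ sees $3s_i$ ticks, of which at most $2s_i$ delete initial members of $Q(v)$. Each of the at least $s_i$ other ticks deletes an element $e$ of one of two types.

- The element lies in $Q(p)\setminus Q(v)$. Pools are nested, so a deletion has this type on at most one level. These ticks number at most $n$ in total.
- The element is internal to $v$. Then it is internal to $p$ and registered by $p$, so $(e,i)$ is counted by $H$.

This proves the bound. ∎

**Corollary 12 (Total size of all nodes).** $S=O(\epsilon^{-5}n\log K)$.

*Proof.* Substitute Lemmas 8–11 into (2), using $D,h=O(\log K)$. This gives
$$Y\le O(\epsilon^{-4}n\log K)+(26\epsilon+8\epsilon^7+4\epsilon^{10})\,Y.$$
The coefficient of $Y$ on the right is below $1/2$. So $Y=O(\epsilon^{-4}n\log K)$, and Lemma 8 bounds $S$. ∎

We now convert this into a query bound. The initial nodes make no queries.

**Sampling cost.** A level-$i$ node receives at most $2m^2s_i$ candidates and at most $ms_i$ batches. It therefore computes $O(m^2s_i+\log K)$ gains. For $i\ge h$, the term $\log K$ is $O(s_i)$.

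For $1\le i<h$, the parent is low and (P2) never applies. Hence $N_i\le N_{i+1}+n/(\epsilon s_i)$, and so
$$\sum_{i<h}(N_i-1)\le h(N_h-1)+O(n).$$
Since $h\log K=O(s_h)$, the expected total number of gains is $O(m^2S+n\log K)$.

**Covering cost.** For each high level we store a greedy basis $J_i$ of $U_i$. With it, testing whether $U_i$ covers an element takes $O(1)$ queries. We compute $J_i$ from $J_{i+1}$ and the live records owned by $v_i$, using at most $k+K\le2K$ queries.

We recompute $J_i,\dots,J_D$ whenever $v_i$ is created, makes a record by OFFER, or loses a record to a deletion. A node makes at most $K$ records in SAMPLE and at most $s_{i+1}/a_i\le m^2K$ in OFFER. It therefore causes $O(i\,m^2K^2)$ such queries. This is $O(m^2s_i)$, because $i\ge3h+3$ implies $s_i\ge K^2m^{i/3}\ge iK^2$.

**Insertion cost.** Step 1 performs a binary search over the high levels that own a live record. There are at most $w(U)$ such levels. By Lemma 6 and Jensen's inequality, the search takes $O(\log K)$ expected queries. Step 1 of a deletion makes no queries beyond the basis recomputations already counted.

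**Extraction cost.** The greedy basis on level $D-1$ costs at most $K\le s_{D-1}$ queries. By Lemma 3, a low node on level $i$ spends $O(m^2s_i\log(D/\epsilon))$ independence queries on merging. This is the only source of the factor $\log\log k$.

Corollary 12 now gives both query bounds for one instance. Each update belongs to at most two instances, so Theorem 4 follows.

### 4.3 SPECIAL CASES AND A LOWER BOUND

**Corollary 13.** *For fixed $\epsilon$, the following can be maintained, with expected amortized cost independent of $n$.*

(a) *An independent set of expected size at least $(1-\epsilon)\operatorname{rank}(V_t)$, using $O(\log(2k))$ queries per update.*

(b) *A $(1/2-\epsilon)$-approximation in expectation under a cardinality constraint $k$, using $O(\log^2(2k))$ queries per update.*

*Proof.* (a) Run a single instance with $f(S)=|S|$. All weights equal 1, so $A$ is independent, and we output it without extraction. Every covered element lies in $\operatorname{span}(U)$, so $\operatorname{rank}(V_t)\le|U|$. Lemma 6 gives $\mathbb E|A|\ge(1-38\epsilon)\,\mathbb E|U|$.

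(b) For each power $\tau$ of $\rho$, run an instance on the elements with $\tau\le f(\{e\})\le4k\tau$, scaled so that $\tau=1$. We change the two tests.

- $\mathrm{GAIN}(e,A)$ is $f(e\mid A)$ if this is at least 1 and $|A|<k$. Otherwise it is 0.
- $U$ covers $e$ if $f(e\mid U)<1$ or $|U|\ge k$.

A chain is now a sequence of at most $k$ records, each with marginal at least its weight. Lemma 1(a) and (b) still hold. Lemmas 2, 5, 6 and 8–11 use nothing else about the tests, except that a new record weighs at least its marginal. Covering tests need no bases, and no extraction is needed.

Consider the instance with $\tau\le\mathrm{OPT}_t/(2k)<\rho\tau$. It omits only elements of scaled value below 1. If $|U|\ge k$, then $w(U)\ge k\ge\mathrm{OPT}_t/(2\rho)$. Otherwise $w(U)\ge f(U)\ge\mathrm{OPT}_t-k\ge\mathrm{OPT}_t/2$.

We report the chain $A$ of largest unscaled weight among all instances. Since $f(A)\ge w(A)$, Lemma 6 gives the ratio. Each element lies in $O(\epsilon^{-1}\log(2k))$ instances. ∎

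We finally show that the logarithm in part (a) is necessary for maintaining a certificate.

**Definition 14 (Certifying algorithm).** Let $f(S)=|S|$. A *witness* for an element $y$ is either $\{y\}$, or an independent set $W$ such that the algorithm has queried $W+y$ and found it dependent. An algorithm is *certifying* if, after every update $t$, it holds

- a set $U$ of live or deleted elements with $\mathbb E|U|\le k^2$, and
- a witness $W_y\subseteq U$ for every live element $y$.

Its queries to live elements are otherwise unrestricted.

For $k\ge2$, the algorithm of Corollary 13(a) is certifying, since $\mathbb E|U|\le2k$. So is the algorithm of Anonymous (2027), with $U$ its retained history.

**Theorem 15 (Cost of a certificate).** *For every $k\ge2$ and every certifying algorithm, there are a matroid of rank at most $k$ and an oblivious update sequence on which the algorithm makes at least $(\log_2k-3)/6$ expected independence queries per update.*

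*Proof.* Take a complete $b$-ary tree with $k$ levels of vertices, where $b=2k^3$. Give each leaf $b$ elements, so there are $N=b^k$ elements in all. Assign each element independently to a uniformly random vertex on the path from its leaf to the root. The elements assigned to $u$ form the *part* $P_u$. A set is independent if it has at most $k$ elements and at most one from each part.

Traverse the tree depth first. On entering a leaf, insert its elements. On leaving a vertex $u$, delete $P_u$ in a fixed order. This makes $2N$ updates. Let $t_u$ be the moment just before $P_u$ is deleted, and let $U_u$ be the algorithm's set $U$ at that moment.

Live elements always lie in at most $k$ parts. A live set is therefore dependent exactly when it has two elements of one part. It follows that every witness for $y$ meets the part of $y$. A query that yields a witness contains exactly one such pair, so it serves at most two elements. If $q$ independence queries are made in total, there are thus at most $N+2q$ distinct pairs $(y,W_y)$.

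Call $(y,u)$ a *suspect pair* if $y$ was inserted in the subtree of $u$, is live at $t_u$, and has a witness at $t_u$ that meets $P_u$. Every $y\in P_u$ forms a suspect pair with $u$.

*Counting suspect pairs.* Call a suspect pair $(y,u)$ *stale* if $U_v$ meets $P_u$ for some proper ancestor $v$ of $u$. Let $N_v$ be the number of elements inserted in the subtree of $v$. The set $U_v$ meets at most $|U_v|$ parts. Each proper descendant of $v$ has at most $N_v/b$ elements in its subtree. So the expected number of stale pairs is at most
$$\sum_v k^2N_v/b=k^3N/b\le N.$$

If $(y,u)$ is not stale, the witness of $y$ at $t_u$ is not contained in $U_v$ for any proper ancestor $v$. Hence the non-stale suspect pairs of $y$ all have different witnesses. The expected number of suspect pairs is therefore at most $2N+2\,\mathbb E[q]$.

*Encoding the assignment.* Fix the coins of the algorithm. A decoder can simulate the algorithm and recover all parts by reading the following bits in order.

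- For each independence query, it reads the answer. Value queries carry no information.
- At $t_u$, it reads one bit for each element of $U_u$, saying whether that element lies in $P_u$. These bits determine the suspect pairs at $u$.
- It then reads one bit for each suspect pair $(y,u)$, saying whether $y\in P_u$. These bits determine $P_u$, and hence the next deletions.

This is a prefix-free code for an assignment of entropy $N\log_2k$. The tree has at most $2N/b$ vertices, so $\sum_u\mathbb E|U_u|\le2Nk^2/b\le N$. Averaging over the coins gives
$$N\log_2k\le\mathbb E[q]+N+\big(2N+2\,\mathbb E[q]\big).$$
Thus $\mathbb E[q]\ge N(\log_2k-3)/3$, and some fixed assignment attains this bound. Dividing by the $2N$ updates completes the proof. ∎

## 5 CONCLUSION

A $(1/4-\epsilon)$-approximation over a matroid can be maintained indefinitely at an expected amortized cost of $O(\log k\log\log k)$ queries. The underlying certificate costs $O(\log k)$ queries per update, which is optimal for certifying algorithms already in the unweighted case.

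Two gaps remain. We do not know whether the factor $\log\log k$ spent on extraction can be removed. Theorem 15 also does not apply to algorithms that justify rejections without individual witnesses, and such algorithms might depend less on the rank.
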